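# Partial Hard Thresholding: The Exact Conditions for Support Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in compressed sensing and sparse learning is when a fast algorithm finds the support of an $s$-sparse signal. Shen and Li gave sufficient conditions for partial hard thresholding (PHT), a family containing hard thresholding pursuit (HTP) and orthogonal matching pursuit with replacement (OMPR). We give conditions that are also necessary.

Consider objectives with restricted strong convexity $\rho^-$ and restricted smoothness $\rho^+$, and step sizes $\eta<1/\rho^+$. Measure noise by the largest gradient entry at the best fit on the true support. Apart from cases of equality, we determine exactly the working sparsity $k\ge s$ and the signal strength at which PHT succeeds for every objective and every starting support. Without noise, some such step size works if and only if $k>(\kappa-1)^2s/4$, where $\kappa=\rho^+/\rho^-$.

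With $k=s$ and a suitable step size, this raises the admissible restricted isometry constant $\delta_{2s}$ from $1/3$ to $1/2$ for HTP. For OMPR with sufficiently small $\delta_2$, it raises the constant from $1/2$ to $(\sqrt5-1)/2$. Under these conditions and Gaussian noise, entries of order $\sigma\sqrt{\log d}$ suffice for exact support recovery, with no factor $\sqrt s$.

## 1 Introduction

We study how to identify the support $S$ of an $s$-sparse signal $\bar{\mathbf x}\in\mathbb R^d$ by minimizing a loss $F$ over sparse vectors. The standard example is $F(\mathbf x)=\frac12\|\mathbf y-\mathbf A\mathbf x\|^2$. Once $S$ is known, estimating the signal is a small convex problem.

For convex programs, sharp conditions are available. Wainwright [15] located the support recovery threshold of the Lasso. Cai and Zhang [3] proved the optimal restricted isometry property (RIP) bound $\delta_{2s}<1/\sqrt2$ for basis pursuit.

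For hard thresholding the picture is less precise. Foucart [5] analyzed HTP under $\delta_{3s}<1/\sqrt3$. Jain, Tewari and Dhillon [7] introduced PHT($r$), which exchanges at most $r$ coordinates per iteration. They proved recovery when $\eta(1+\delta_{2r})<1$ and $\eta(1-\delta_{2s})>1/2$. This allows $\delta_{2s}<1/3$ in general, and $\delta_{2s}<1/2$ as $\delta_{2r}\to0$. Bouchot, Foucart and Hitczenko [2] bounded the number of HTP iterations independently of the magnitudes of the entries. Any restricted condition number $\kappa$ can be handled by keeping $k=\Omega(\kappa^2s)$ coordinates [8, 16].

The closest work is that of Shen and Li [14]. For $r\ge s$, their main theorem (Theorem 4 there) assumes

$$k\ge 2s+\frac{4s}{(\eta\rho^-)^2},\qquad \bar x_{\min}\ge \frac{C\sqrt\kappa}{\rho^-}\,\|\nabla_{k+s}F(\bar{\mathbf x})\|. \tag{1}$$

It concludes that PHT($r$) finds a superset of $S$, in $O(s\kappa\log\kappa)$ iterations for a well-chosen $\eta<1/\rho^+$. For $k=s$, their Theorem 3 requires $\kappa<1+1/(\sqrt2+\sqrt{s-r+2})$.

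Axiotis and Sviridenko [1] later analyzed OMPR for $k>\kappa^2s/4$, with smoothness needed only at level 2, and showed that the order $\kappa^2$ is unavoidable for it. Liu and Barber [10] gave a sharp criterion for a different goal, namely matching the objective value of every $s$-sparse vector by iterative thresholding.

### 1.1 Contribution

We analyze the same algorithm as [14], without modification.

1. We find the sparsity and signal strength that are necessary and sufficient for recovery from every starting support when $\eta<1/\rho^+$ (Theorems 1 and 2). Away from the sparsity threshold, the required strength grows with $\sqrt{k-s+1}$ rather than $\sqrt{k+s}$.
2. For an arbitrary sparse signal, we weaken both conditions in (1) and remove the factor $\log\kappa$ from the iteration bound (Theorem 3). The choice $k=s$ works for every $r$ when $\kappa<3$.
3. We show that no step-size rule improves the sparsity threshold asymptotically when $r=o(s)$ (Theorem 4). This determines the optimal RIP constants of OMPR as $s\to\infty$.

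These are exact statements about PHT, not about all algorithms. Regularized hard thresholding needs only $k=O(\kappa s)$ [1], and [9] gives a conditional barrier at that order. Signal strength without $\sqrt s$ is known for other procedures under other design assumptions [4, 11, 17]. For OMPR with large $\kappa$, our sparsity bound improves on [1] only in lower-order terms, and Theorem 4 shows that its leading constant cannot be improved.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm. The vector $\mathbf v_\Omega$ agrees with $\mathbf v$ on $\Omega$ and vanishes elsewhere, and $\mathbf 1_\Omega$ is the indicator vector of $\Omega$. The set $\mathrm{supp}(\mathbf v,r)$ indexes the $r$ entries of largest magnitude, and $\mathrm{HT}_k$ keeps the $k$ entries of largest magnitude. Ties are broken arbitrarily.

For a set $\Omega$, let $\nabla_\Omega F=(\nabla F)_\Omega$. For an integer $K$, let $\nabla_KF=\mathrm{HT}_K(\nabla F)$. The signal $\bar{\mathbf x}$ has support $S$ with $|S|=s\ge1$, and $\bar x_{\min}=\min_{i\in S}|\bar x_i|$.

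### 1.3 Roadmap

Section 2 states the results, Section 3 presents the three lemmas behind them, and Section 4 lists open questions. Complete proofs are in the appendices.

## 2 Deterministic Analysis

Fix $k\ge s$ and $1\le r\le k$. For an index set $T$, let $\mathbf x(T)$ minimize $F$ over vectors supported in $T$. PHT($r$) starts from any $S^0$ with $|S^0|\le k$, possibly empty, and from $\mathbf x^0=\mathbf x(S^0)$. It then repeats

$$\begin{aligned}
\mathbf z^t&=\mathbf x^{t-1}-\eta\nabla F(\mathbf x^{t-1}), & J^t&=S^{t-1}\cup\mathrm{supp}(\nabla F(\mathbf x^{t-1}),r),\\
S^t&=\mathrm{supp}\big(\mathrm{HT}_k(\mathbf z^t_{J^t})\big), & \mathbf x^t&=\mathbf x(S^t).
\end{aligned}$$

OMPR is the case $r=1$, and HTP is the case $r=k$.

**Definition.** A differentiable $F$ is $\rho^-$-restricted strongly convex (RSC) and $\rho^+$-restricted smooth (RSS) at level $K$ if, respectively, the left and right inequalities in

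$$\frac{\rho^-}{2}\|\mathbf x'-\mathbf x\|^2\le F(\mathbf x')-F(\mathbf x)-\langle\nabla F(\mathbf x),\mathbf x'-\mathbf x\rangle\le\frac{\rho^+}{2}\|\mathbf x'-\mathbf x\|^2$$

hold whenever $\|\mathbf x'-\mathbf x\|_0\le K$.

**Assumption A.** $F$ is $\rho^-$-RSC and $\rho^+$-RSS at level $k+s$, with $\rho^->0$. It is also $\rho$-RSS at level $2r$, and $0<\eta<1/\rho$.

The hypotheses of [14, Theorem 4], which are imposed at level $2k$, imply Assumption A with $\rho=\rho^+$. Put $\kappa=\rho^+/\rho^-$ and

$$c=\frac12\Big(\frac1{\rho^-}+\frac1{\rho^+}\Big),\qquad \omega=\frac12\Big(\frac1{\rho^-}-\frac1{\rho^+}\Big),\qquad Q=\frac{\rho}{\rho^-(1-\eta^2\rho^2)}.$$

For $u>\omega$, define

$$\gamma(u)=\omega+\frac{c^2}{u-\omega}.$$

This function is decreasing. Since $c+\omega=1/\rho^-$, it satisfies $\gamma(1/\rho^-)=1/\rho^-$.

### 2.1 The Exact Condition

Our condition on the sparsity is

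$$\eta\sqrt{k/s}>\omega. \tag{2}$$

When it holds, define

$$\Phi(\theta)=\sqrt\theta\,\gamma(\eta\sqrt\theta),\qquad \Gamma=\max\{\Phi(k/s),\ \Phi(k-s+1)\}.$$

We first take $\bar{\mathbf x}$ to be the best fit on its own support, so that $\nabla_SF(\bar{\mathbf x})=\mathbf 0$.

**Theorem 1.** *Suppose Assumption A and (2) hold. Let $\nabla_SF(\bar{\mathbf x})=\mathbf 0$ and $\|\nabla F(\bar{\mathbf x})\|_\infty\le\lambda$. If*

$$\bar x_{\min}>\Gamma\lambda, \tag{3}$$

*then $S\subset S^t$ for all but at most*

$$t_{\max}=32\,Q\,\big(2s+(\eta\rho^-)^2k\big)$$

*indices $t\ge0$. If in addition $k=s$ or $\lambda=0$, then $\mathbf x^t=\bar{\mathbf x}$ for all $t\ge t_{\max}$.*

The bound $t_{\max}$ does not involve the slack in (2) or (3). It is $O(\kappa s)$ when $\rho=\rho^+$, $k=O(\kappa^2s)$, and $\eta\rho^+$ is bounded away from 1. If either inequality is reversed, the algorithm can fail forever.

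**Theorem 2.** *Let $0<\rho^-\le\rho^+$, $\eta>0$, $\mu>0$, $\lambda\ge0$ and $d\ge k+s$. Suppose that either*

*(a) $\eta\sqrt{k/s}<\omega$, or*

*(b) condition (2) holds and $\mu<\Gamma\lambda$.*

*Then there are a quadratic $F$ with Hessian spectrum in $[\rho^-,\rho^+]$, a signal with $\bar x_{\min}=\mu$, $\nabla_SF(\bar{\mathbf x})=\mathbf 0$ and $\|\nabla F(\bar{\mathbf x})\|_\infty\le\lambda$, and a set $S^0\not\supset S$, such that $S^t=S^0$ for all $t$ and every $r$. In case (a), $\nabla F(\bar{\mathbf x})=\mathbf 0$.*

*Furthermore, if $s\ge2$ and $\eta\sqrt{(k-1)/(s-1)}<\omega$, there are a quadratic with the same spectral bounds and a signal with $\nabla F(\bar{\mathbf x})=\mathbf 0$ for which HTP, started at $\mathbf x^0=\mathbf 0$, never has $S\subset S^t$.*

For $\eta<1/\rho^+$ these quadratics satisfy Assumption A with $\rho=\rho^+$. In that range, (2) and (3) are therefore necessary and sufficient, except at equality.

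**Sparsity.** Since $\rho^+\omega=(\kappa-1)/2$, some $\eta<1/\rho^+$ satisfies (2) exactly when

$$k>\frac{(\kappa-1)^2}{4}\,s. \tag{4}$$

For $k=s$ this reads $\kappa<3$. If (4) holds with a spare factor $1+\epsilon$, the choice $(\eta\rho^+)^2=1/(1+\epsilon/2)$ gives $Q=(1+2/\epsilon)\kappa$.

**Signal strength.** Expanding the definition gives

$$\Phi(\theta)=\omega\sqrt\theta+\frac{c^2}{\eta}\Big(1+\frac{\omega}{\eta\sqrt\theta-\omega}\Big). \tag{5}$$

If $\eta\sqrt{k/s}\ge2\omega$, then $\Gamma-\omega\sqrt{k-s+1}$ lies between $c^2/\eta$ and $2c^2/\eta$. Thus the noise is amplified by the surplus coordinates $k-s$, and not by the size of the true support.

**The case $r<s$.** Here [14, Theorem 4] states that $k\ge s+(1+4/(\eta\rho^-)^2)r$ suffices. This cannot hold for all starting supports. If $\kappa>3$, then $\eta<1/\rho^+<\omega$. For fixed $r$ and $\eta$, the smallest such $k$ therefore falls under Theorem 2(a) once $s$ is large. The last case in the proof of [14, Lemma 15] uses $r$ where the number of missed coordinates, which can be $s$, is needed. For this reason we compare with (1).

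### 2.2 Arbitrary Sparse Signals

As in [14], we now impose nothing on $\nabla_SF(\bar{\mathbf x})$. Let

$$\zeta=\max\{\|\nabla_\Omega F(\bar{\mathbf x})\|:\ S\subset\Omega,\ |\Omega|\le k+1\}\le\|\nabla_{k+1}F(\bar{\mathbf x})\|.$$

**Theorem 3.** *Suppose Assumption A and (2) hold, and*

$$\bar x_{\min}>3\max\Big\{\gamma\big(\eta\sqrt{k/s}\big),\ \frac1{\rho^-}\Big\}\,\zeta.$$

*Then $S\subset S^t$ for every $t\ge48Qs+1$.*

When $k\ge s/(\eta\rho^-)^2$, which is less than a quarter of the sparsity in (1), the condition becomes $\bar x_{\min}>3\zeta/\rho^-$. The factor $\sqrt\kappa$ in (1) is therefore unnecessary.

### 2.3 Arbitrary Step Sizes

Longer steps escape the fixed points of Theorem 2(a), but they can be trapped in another way.

**Theorem 4.** *Let $s\ge2$, $d\ge k+s$, $h\in[\rho^-,\rho^+]$ and $j=\min\{r,\lceil s/2\rceil\}$. Suppose*

$$k-j<(h\omega)^2\,\frac{(s-j)^2}{s}. \tag{6}$$

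*Then there are a quadratic $F$ with Hessian spectrum in $[\rho^-,\rho^+]$, a signal with $\nabla F(\bar{\mathbf x})=\mathbf 0$, and a set $S^0$ with the following property. For every sequence of positive step sizes, PHT($r$) has $|S^t\cap S|=j<s$ for all $t$.*

*Every principal submatrix of the Hessian of order at most $2r$ is within $2r(\rho^+-\rho^-)/(s-j)$ of $h\mathbf I$ in operator norm.*

Take $h=\rho^+$. If $r=o(s)$, then (4) is optimal up to a factor $1+o(1)$ among all step-size rules, including adaptive ones. For any $r$ and even $s$, every rule can fail when $k<(\kappa-1)^2s/16$.

### 2.4 Compressed Sensing

Let $F(\mathbf x)=\frac12\|\mathbf y-\mathbf A\mathbf x\|^2$. The RIP constant $\delta_K$ is the least $\delta$ such that $\big|\|\mathbf A\mathbf v\|^2-\|\mathbf v\|^2\big|\le\delta\|\mathbf v\|^2$ for all $K$-sparse $\mathbf v$. With $\delta=\delta_{k+s}<1$, we may take $\rho^\pm=1\pm\delta$ and $\rho=1+\delta_{2r}$. Then $\omega=\delta/(1-\delta^2)$, and a step size satisfying Assumption A and (2) exists if

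$$\frac{\delta\,(1+\delta_{2r})}{1-\delta^2}<\sqrt{k/s}. \tag{7}$$

**Corollary 5.** *Let $\mathbf y=\mathbf A\mathbf x^*+\mathbf n$, where $\mathbf x^*$ has support $S$ and $\mathbf n\sim N(\mathbf 0,\sigma^2\mathbf I)$. Take $k=s$ and $\delta=\delta_{2s}<1$, and suppose*

$$\frac{\delta}{1-\delta^2}<\eta<\frac1{1+\delta_{2r}},\qquad x^*_{\min}>2\,(1+\gamma(\eta))\,\sigma\sqrt{\frac{\log d}{1-\delta}}.$$

*With probability at least $1-2/d$, we have $S^t=S$ for all $t\ge96Qs$. If $\sigma=0$, then $\mathbf x^t=\mathbf x^*$ for these $t$, deterministically.*

Such an $\eta$ exists for every $r\le s$, including HTP, when $\delta_{2s}<1/2$. This condition is of a different order from $\delta_{3s}<1/\sqrt3$ in [5], and we do not claim that it subsumes that one.

The table lists the bounds on $\delta_{k+s}$ for noiseless recovery by OMPR.

| $k$ | Earlier [1, 7], any $\delta_2$ | By (7), any $\delta_2$ | Earlier [1, 7], $\delta_2\to0$ | By (7), $\delta_2\to0$ |
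|---|---|---|---|---|
| $s$ | 0.333 | **0.500** | 0.500 | **0.618** |
| $2s$ | 0.478 | **0.586** | 0.646 | **0.707** |
| $3s$ | 0.552 | **0.634** | 0.711 | **0.752** |

For recovery from every starting support, no step-size rule improves the new bounds as $s\to\infty$. To see this, apply Theorem 4 with $r=1$ and with $h=1+\delta$ or $h=1$, and let $\mathbf A$ be the square root of the Hessian.

## 3 Proof Sketch

Call a set $T$ *blocked* if $|T|=k$ and $\mathbf x=\mathbf x(T)$ satisfies

$$\eta\|\nabla F(\mathbf x)\|_\infty\le\min_{i\in T}|x_i|.$$

Away from blocked sets, PHT makes definite progress. Descent estimates of this type appear in [1, 7, 14].

**Lemma 6.** *Under Assumption A, $F(\mathbf x^{t+1})\le F(\mathbf x^t)$. If $S^t$ is not blocked, then*

$$F(\mathbf x^{t+1})\le F(\mathbf x^t)-\frac{\|\nabla F(\mathbf x^t)\|_\infty^2}{2Q\rho^-}.$$

The main step bounds the part of the signal that a blocked set can miss. It uses convexity and smoothness jointly, through a single inequality, and this is why the constants are exact.

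**Lemma 7.** *Suppose Assumption A holds. Let $T$ be blocked, let $M=S\setminus T$ have size $m\ge1$, and put $\theta=(k-s+m)/m$. For every $u$ with $\omega<u\le\eta\sqrt\theta$,*

$$\|\bar{\mathbf x}_M\|\le\gamma(u)\Big(\|\nabla_TF(\bar{\mathbf x})\|+\frac uc\,\|\nabla_MF(\bar{\mathbf x})\|\Big).$$

Under our hypotheses, it follows that every blocked set contains $S$. It remains to count iterations independently of the magnitudes in $\bar{\mathbf x}$. The papers [2, 14] do this by grouping entries of similar size. We use Hardy's inequality instead.

**Lemma 8.** *Let $V_0\ge V_1\ge\dots\ge0$ and $\beta>0$. Suppose that for each $t$ in a set $\mathcal B$ there is a nonempty $M_t\subset S$ with*

$$\|\bar{\mathbf x}_{M_t}\|^2\le V_t,\qquad V_t-V_{t+1}\ge\frac{\beta V_t^2}{\|\bar{\mathbf x}_{M_t}\|_1^2}.$$

*Then $|\mathcal B|\le4s/\beta$.*

For the converses, we construct quadratics with prescribed stationary points, an approach also used in [1, 10]. Our Hessians come from the equality case of Lemma 7.

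## 4 Conclusion and Future Work

For step sizes below $1/\rho^+$, conditions (2) and (3) describe when PHT recovers the support from every starting set. Two questions remain open here. When $r$ is comparable to $s$, longer steps may improve the constant in (4), and our bounds leave a gap of about a factor of four. Also, for $r<k$ our converses choose the starting support, so they do not determine the threshold for runs started at zero.

## A Proofs for Section 2

Write $\boldsymbol\xi=\nabla F(\bar{\mathbf x})$. For $|T|\le k$, RSC shows that $\mathbf x(T)$ exists and is the unique vector supported in $T$ whose gradient vanishes on $T$. We call $t$ *bad* if $S\not\subset S^t$. We begin with the lemmas of Section 3.

*Proof of Lemma 6.* Let $T=S^t$, $T'=S^{t+1}$, $\mathbf x=\mathbf x^t$ and $\mathbf z=\mathbf z^{t+1}$. Put $I=T'\setminus T$ and $D=T\setminus T'$. The vector $\mathbf z$ equals $\mathbf x$ on $T$ and $-\eta\nabla F(\mathbf x)$ elsewhere. Since $T\subset J^{t+1}$ and $|T|\le k$, thresholding gives $\|\mathbf z_{T'}\|\ge\|\mathbf z_T\|$. Hence

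$$\|\mathbf x_D\|\le\eta\|\nabla_IF(\mathbf x)\|.$$

We have $|I|\le r$. If $\mathbf x_D\ne\mathbf 0$, a nonzero entry was discarded, so $|T'|=k$ and $|D|\le|I|$. Therefore $\mathbf x'=\mathbf x-\mathbf x_D-\nabla_IF(\mathbf x)/\rho$ is supported in $T'$ and differs from $\mathbf x$ in at most $2r$ entries. By RSS,

$$\begin{aligned}
F(\mathbf x^{t+1})\le F(\mathbf x')&\le F(\mathbf x)-\frac{\|\nabla_IF(\mathbf x)\|^2}{2\rho}+\frac\rho2\|\mathbf x_D\|^2\\
&\le F(\mathbf x)-\frac{\|\nabla_IF(\mathbf x)\|^2}{2Q\rho^-}.
\end{aligned}$$

This proves monotonicity.

Let $G=\|\nabla F(\mathbf x)\|_\infty$. The second claim follows if $G=0$, or if $I$ contains an index whose gradient has magnitude $G$. Otherwise an entry of $\mathbf z_{J^{t+1}}$ of magnitude $\eta G>0$ was discarded. Then $|T'|=k$ and all retained entries have magnitude at least $\eta G$. This forces $I=\emptyset$, so $T'=T$ and $T$ is blocked. $\square$

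*Proof of Lemma 7.* Let $\mathbf x=\mathbf x(T)$, and let $a,b,p,q$ be as in Lemma 9. The set $N=T\setminus S$ has $m\theta$ elements. As $T$ is blocked,

$$b\ge\|\mathbf x_N\|\ge\eta\sqrt{m\theta}\,\|\nabla F(\mathbf x)\|_\infty\ge u\|\nabla_MF(\mathbf x)\|\ge u\,(p-\|\boldsymbol\xi_M\|).$$

Put $b'=b+u\|\boldsymbol\xi_M\|$ and $q'=q+(u/c)\|\boldsymbol\xi_M\|$. Then $b'\ge up$, $q'\ge q$ and $b'-cq'=b-cq$. Lemma 9 gives

$$(a-cp)^2+(b'-cq')^2\le\omega^2(p^2+q'^2). \tag{8}$$

By Cauchy–Schwarz,

$$q'(a-cp)+p(b'-cq')\le\omega(p^2+q'^2).$$

Using $b'\ge up$ and then maximizing over $p$, we obtain

$$q'a\le\omega q'^2+2cpq'-(u-\omega)p^2\le\gamma(u)\,q'^2.$$

If $q'>0$, divide by $q'$. If $q'=0$, the first inequality forces $p=0$, and then (8) gives $a=0$. In both cases $a\le\gamma(u)q'$, which is the claim. $\square$

*Proof of Lemma 8.* Place consecutive intervals $E_i$, $i\in S$, on $[0,\infty)$, starting at 0. Give $E_i$ length $\bar x_i^2$, and order the intervals by increasing $|\bar x_i|$. Let $f=1/|\bar x_i|$ on $E_i$, and let $f=0$ beyond the last interval. Then $f$ is nonincreasing and $\int f^2=s$.

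Put $L(V)=\int_0^Vf$. The ratio $L(V)/V$ is nonincreasing. For $t\in\mathcal B$, the number $\|\bar{\mathbf x}_{M_t}\|_1$ is the integral of $f$ over $\bigcup_{i\in M_t}E_i$, a set of measure at most $V_t$. Hence $\|\bar{\mathbf x}_{M_t}\|_1\le L(V_t)$, and

$$\int_{V_{t+1}}^{V_t}\Big(\frac{L(V)}V\Big)^2dV\ge(V_t-V_{t+1})\Big(\frac{L(V_t)}{V_t}\Big)^2\ge\beta.$$

These ranges of integration have disjoint interiors. Hardy's inequality [6, Theorem 327] states that $\int_0^\infty(L(V)/V)^2\,dV\le4\int_0^\infty f^2$. Summing over $t$ gives $\beta|\mathcal B|\le4s$. $\square$

### A.1 Proof of Theorem 1

Fix a bad $t$. Let $M=S\setminus S^t$, $m=|M|$ and $G=\|\nabla F(\mathbf x^t)\|_\infty$. The number $\theta=(k-s+m)/m$ lies in $[k/s,\,k-s+1]$. By (5), $\Phi$ is a convex function of $\sqrt\theta$ on this range, so $\Phi(\theta)\le\Gamma$.

Use the notation of Lemma 9 with $T=S^t$. Since $\boldsymbol\xi_S=\mathbf 0$ and $|S^t\setminus S|\le m\theta$,

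$$a>\sqrt m\,\Phi(\theta)\lambda,\qquad q\le\sqrt{m\theta}\,\lambda,\qquad p\le\sqrt m\,G. \tag{9}$$

If $S^t$ were blocked, Lemma 7 with $u=\eta\sqrt\theta$ would give $a\le\sqrt m\,\Phi(\theta)\lambda$. So $S^t$ is not blocked. Also, Lemma 9, (5), (9) and $c\ge1/(2\rho^-)$ give

$$G\ge\frac{\rho^-(a-\omega q)}{\sqrt m}\ge\frac{\rho^-c^2\lambda}{\eta}\ge\frac{\lambda}{4\eta\rho^-}. \tag{10}$$

For every $t$, bad or not, define

$$V_*=\frac{k\lambda^2}{(\rho^-)^2},\qquad V_t=\frac2{\rho^-}\big(F(\mathbf x^t)-F(\bar{\mathbf x})\big)+V_*.$$

RSC and $\boldsymbol\xi_S=\mathbf 0$ imply

$$F(\mathbf x^t)-F(\bar{\mathbf x})\ge-qb+\frac{\rho^-}2(a^2+b^2)\ge\frac{\rho^-}2a^2-\frac{q^2}{2\rho^-}.$$

Since $q^2\le k\lambda^2$, we get $V_t\ge a^2\ge0$. By Lemma 6, $V_t$ is nonincreasing, and every bad $t$ satisfies

$$V_t-V_{t+1}\ge\frac{G^2}{Q(\rho^-)^2}. \tag{11}$$

We count the bad indices in two groups.

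**Case 1: $V_t\ge2V_*$.** Here $F(\mathbf x^t)-F(\bar{\mathbf x})\ge\rho^-V_t/4$. Lemma 10 gives $G\ge\rho^-V_t/(4\|\bar{\mathbf x}_M\|_1)$. By (11), Lemma 8 applies with $\beta=1/(16Q)$. There are at most $64Qs$ such indices.

**Case 2: $V_t<2V_*$.** This requires $\lambda>0$. By (10) and (11), each such index lowers $V_t$ by at least $\lambda^2/(16Q\eta^2(\rho^-)^4)$. Since $V_t$ stays nonnegative, there are at most $32Q(\eta\rho^-)^2k$ of them.

Adding the two counts gives $t_{\max}$. In particular, some $t\le t_{\max}$ is not bad. If $k=s$ or $\lambda=0$, then $\boldsymbol\xi$ vanishes on this $S^t$, so $\mathbf x^t=\bar{\mathbf x}$.

It remains to check that the iterates stay at $\bar{\mathbf x}$. This is immediate for $\lambda=0$. For $k=s$, we have $\eta<1/\rho\le1/\rho^-$, so $\Gamma=\gamma(\eta)\ge1/\rho^->\eta$. Hence $\bar x_{\min}>\eta\lambda$, and thresholding retains $S$. $\square$

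### A.2 Proof of Theorem 2

In case (a), let $m=s$. In case (b), choose $m\in\{1,s\}$ so that $\Phi((k-s+m)/m)=\Gamma$. Put $\theta=(k-s+m)/m$ and $u=\eta\sqrt\theta$.

Choose $M\subset S$ of size $m$, and a set $N$ disjoint from $S$ of size $m\theta=k-s+m$. Then $T=(S\setminus M)\cup N$ has size $k$. Let

$$\mathbf v=\mathbf 1_M/\sqrt m,\qquad \mathbf w=\mathbf 1_N/\sqrt{m\theta},\qquad \mathbf H=\mathbf H(\mathbf v,\mathbf w,\rho^+),$$

with $\mathbf H$ as in Lemma 11.

Set $q=0$ in case (a). In case (b), set $q=\min\{\sqrt{m\theta}\,\lambda,\ \sqrt m\,\mu/\omega\}$, where the second term is $+\infty$ if $\omega=0$. Let $p=(\sqrt m\,\mu-\omega q)/c\ge0$. We claim that

$$(u-\omega)p<cq. \tag{12}$$

In case (a), the left side is negative and the right side is zero. In case (b), $q>0$, and there are two possibilities. If $q=\sqrt m\,\mu/\omega$, then $p=0$ and (12) holds. If $q=\sqrt{m\theta}\,\lambda$, then $\mu<\Gamma\lambda$ says that $cp+\omega q<\gamma(u)q$, which is (12).

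Let $\bar{\mathbf x}$ equal $-\mu$ on $M$, equal $\mu+\eta p$ on $S\setminus M$, and vanish elsewhere. Define

$$F(\mathbf x)=-q\langle\mathbf w,\mathbf x-\bar{\mathbf x}\rangle+\tfrac12(\mathbf x-\bar{\mathbf x})^\top\mathbf H(\mathbf x-\bar{\mathbf x}).$$

Then $\bar x_{\min}=\mu$. The gradient $\nabla F(\bar{\mathbf x})=-q\mathbf w$ vanishes on $S$ and has entries of magnitude at most $\lambda$. Consider

$$\mathbf x=\bar{\mathbf x}+\mathbf H^{-1}(p\mathbf v+q\mathbf w)=\bar{\mathbf x}+(cp+\omega q)\mathbf v+(\omega p+cq)\mathbf w.$$

Since $cp+\omega q=\sqrt m\,\mu$, this vector is supported in $T$. Its gradient is $p\mathbf v$, which vanishes on $T$. So $\mathbf x=\mathbf x(T)$.

By (12), its entries on $N$ satisfy

$$\frac{\omega p+cq}{\sqrt{m\theta}}>\frac{\eta p}{\sqrt m}=\eta\|\nabla F(\mathbf x)\|_\infty.$$

Its entries on $S\setminus M$ also exceed this value. Thresholding therefore returns $T$ for every $r$, and we take $S^0=T$.

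**Starting HTP at zero.** Choose constants strictly inside $(\rho^-,\rho^+)$ for which $\eta\sqrt{(k-1)/(s-1)}<\omega$ still holds. Let $F_0$ be the example of case (a) for these constants and the sparsities $(k-1,s-1)$, on $d-1$ coordinates. Its set $N$ has size $k-1$.

Add a coordinate $x_0$ with signal value $R>0$. With $h=(\rho^-+\rho^+)/2$, put

$$F=F_0+\frac h2(x_0-R)^2+\epsilon\,(x_0-R)\sum_{i\in N}x_i,\qquad T=\{0\}\cup N.$$

The gradient vanishes at the signal. The error $\mathbf x(T)-\bar{\mathbf x}$ and the gradient at $\mathbf x(T)$ do not depend on $R$, and both are continuous in $\epsilon$. Fix $\epsilon>0$ so small that the Hessian spectrum lies in $[\rho^-,\rho^+]$ and the strict inequality on $N$ persists.

For large $R$, the entry of $\mathbf x(T)$ at index 0 also exceeds $\eta\|\nabla F(\mathbf x(T))\|_\infty$, so $T$ is a fixed point. As $R\to\infty$, the entries of $\nabla F(\mathbf 0)$ on $T$ grow without bound in magnitude, while the others do not change. Thus HTP has $S^1=T$ for large $R$, and $T$ misses $s-1$ elements of the support. $\square$

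### A.3 Proof of Theorem 3

Let $u=\min\{\eta\sqrt{k/s},\,1/\rho^-\}>\omega$. The hypothesis reads $\bar x_{\min}>3\gamma(u)\zeta$. We have $\gamma(u)\ge1/\rho^-$ and $u/c\le2$.

Fix a bad $t$, and let $M=S\setminus S^t$, $m=|M|$ and $\Omega=S\cup S^t$. Since $|\Omega\setminus S|\le k-s+m\le m(k-s+1)$, the set $\Omega$ is covered by $m$ supersets of $S$, each of size at most $k+1$. Therefore

$$\|\boldsymbol\xi_\Omega\|\le\sqrt m\,\zeta<\frac{\|\bar{\mathbf x}_M\|}{3\gamma(u)}. \tag{13}$$

If $S^t$ were blocked, Lemma 7 and Cauchy–Schwarz would give $\|\bar{\mathbf x}_M\|\le\sqrt5\,\gamma(u)\|\boldsymbol\xi_\Omega\|$. This contradicts (13), so $S^t$ is not blocked.

Put $\mathbf e=\mathbf x^t-\bar{\mathbf x}$. By (13), $\|\boldsymbol\xi_\Omega\|\le\rho^-\|\mathbf e\|/3$. RSC then gives

$$F(\mathbf x^t)-F(\bar{\mathbf x})\ge\frac{\rho^-}6\|\mathbf e\|^2\ge\frac{\rho^-}6\|\bar{\mathbf x}_M\|^2>0.$$

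If $t$ is not bad, then $F(\mathbf x^t)\le F(\bar{\mathbf x})$. Since the objective never increases, the bad indices form an initial segment.

Let $V_t=(6/\rho^-)\max\{F(\mathbf x^t)-F(\bar{\mathbf x}),0\}$. If $t$ and $t+1$ are both bad, then $V_t\ge\|\bar{\mathbf x}_M\|^2$, and Lemmas 6 and 10 give

$$V_t-V_{t+1}\ge\frac{3\|\nabla F(\mathbf x^t)\|_\infty^2}{Q(\rho^-)^2}\ge\frac{V_t^2}{12Q\|\bar{\mathbf x}_M\|_1^2}.$$

By Lemma 8, this occurs for at most $48Qs$ indices. The initial segment thus has at most $48Qs+1$ elements. $\square$

### A.4 Proof of Theorem 4

Choose $N$ disjoint from $S$ with $|N|=k-j$. Put

$$\mathbf v=\mathbf 1_S/\sqrt s,\qquad \mathbf w=\mathbf 1_N/\sqrt{k-j},\qquad \mathbf H=\mathbf H(\mathbf v,\mathbf w,h),\qquad \varphi=\frac{s-j}s.$$

Define

$$\bar{\mathbf x}=-\Big(c\varphi+\frac{1-\varphi}h\Big)\mathbf 1_S,\qquad F(\mathbf x)=\tfrac12(\mathbf x-\bar{\mathbf x})^\top\mathbf H(\mathbf x-\bar{\mathbf x}).$$

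We show that PHT never leaves the family of sets $T=N\cup S'$ with $S'\subset S$ and $|S'|=j$.

Let $M=S\setminus S'$. Then $\mathbf 1_M=\varphi\sqrt s\,\mathbf v+(\mathbf 1_M-\varphi\mathbf 1_S)$, and the second term is orthogonal to $\mathbf v$ and $\mathbf w$. Consequently,

$$\mathbf x:=\bar{\mathbf x}+\mathbf H^{-1}\mathbf 1_M=-\frac1h\mathbf 1_{S'}+\frac{\omega(s-j)}{\sqrt{s(k-j)}}\mathbf 1_N.$$

This vector is supported in $T$ and has gradient $\mathbf 1_M$, so it equals $\mathbf x(T)$. By (6), its entries on $S'$ are strictly smaller in magnitude than those on $N$.

For any positive step size, the vector to be thresholded has $k+\min\{r,s-j\}$ nonzero entries, all in $N\cup S$. Since $\min\{r,s-j\}\le j$, at most $j$ of them are discarded. Discarding an entry of $N$ would require discarding all $j$ entries of $S'$ as well, which is impossible. So the next support is again $N$ together with $j$ elements of $S$.

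Finally, let $\mathbf a$ be a $2r$-sparse unit vector. Then

$$\langle\mathbf v,\mathbf a\rangle^2+\langle\mathbf w,\mathbf a\rangle^2\le\frac{2r}s\|\mathbf a_S\|^2+\frac{2r}{k-j}\|\mathbf a_N\|^2\le\frac{2r}{s-j}.$$

Lemma 11 now gives the claim about principal submatrices. $\square$

### A.5 Proof of Corollary 5

Let $\bar{\mathbf x}=\mathbf x(S)$ and $\lambda=2\sigma\sqrt{\log d/(1-\delta)}$. On $S$, the difference $\bar{\mathbf x}-\mathbf x^*$ is centered Gaussian with covariance $\sigma^2(\mathbf A_S^\top\mathbf A_S)^{-1}$, where $\mathbf A_S$ consists of the columns indexed by $S$. Also $\nabla F(\bar{\mathbf x})=-\mathbf A^\top\mathbf P\mathbf n$, where $\mathbf P$ projects onto the orthogonal complement of those columns.

Thus the $s$ coefficient errors, and the $d-s$ gradient entries off $S$, are centered Gaussians. Each has variance at most $\sigma^2/(1-\delta)$, where we used $1+\delta\le1/(1-\delta)$. By a union bound, all have magnitude at most $\lambda$ with probability at least $1-2/d$. For $\sigma=0$ this holds surely.

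On this event, $\bar{\mathbf x}$ has support $S$ and $\bar x_{\min}\ge x^*_{\min}-\lambda>\gamma(\eta)\lambda$. For $k=s$ we have $\Gamma=\gamma(\eta)$, and $\eta\rho^-<1$ gives $t_{\max}\le96Qs$. Theorem 1 completes the proof. $\square$

## B Technical Lemmas

In Lemmas 9 and 10, $F$ is $\rho^-$-RSC and $\rho^+$-RSS at level $k+s$. We fix $T$ with $|T|\le k$, and put $\mathbf x=\mathbf x(T)$ and $M=S\setminus T$.

**Lemma 9.** *Let*

$$a=\|\bar{\mathbf x}_M\|,\quad b=\|(\mathbf x-\bar{\mathbf x})_T\|,\quad p=\|\nabla_MF(\mathbf x)-\boldsymbol\xi_M\|,\quad q=\|\boldsymbol\xi_T\|.$$

*Then $(a-cp)^2+(b-cq)^2\le\omega^2(p^2+q^2)$. In particular, $a\le p/\rho^-+\omega q$.*

*Proof.* Let $\Omega=S\cup T$, $\mathbf e=\mathbf x-\bar{\mathbf x}$ and $\mathbf g=\nabla_\Omega F(\mathbf x)-\boldsymbol\xi_\Omega$. The restriction of $F$ to vectors supported in $\Omega$ is $\rho^-$-strongly convex and $\rho^+$-smooth. For such a function, [12, Theorems 2.1.5 and 2.1.12] give

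$$(\rho^-+\rho^+)\langle\mathbf g,\mathbf e\rangle\ge\rho^-\rho^+\|\mathbf e\|^2+\|\mathbf g\|^2.$$

Divide by $\rho^-\rho^+$ and use $c^2-\omega^2=1/(\rho^-\rho^+)$. The result is

$$\|\mathbf e-c\,\mathbf g\|^2\le\omega^2\|\mathbf g\|^2.$$

Now $\Omega$ is the disjoint union of $M$ and $T$. The norms of $\mathbf e_M,\mathbf e_T,\mathbf g_M,\mathbf g_T$ are $a,b,p,q$, respectively. The reverse triangle inequality on each part proves the first claim. It implies $a\le cp+\omega(p+q)$, which is the second. $\square$

The next estimate is standard for fully corrective methods; see [13].

**Lemma 10.** $F(\mathbf x)-F(\bar{\mathbf x})\le\|\nabla F(\mathbf x)\|_\infty\|\bar{\mathbf x}_M\|_1$.

*Proof.* By RSC, the left side is at most $\langle\nabla F(\mathbf x),\mathbf x-\bar{\mathbf x}\rangle$. Since the gradient vanishes on $T$, this equals $-\langle\nabla_MF(\mathbf x),\bar{\mathbf x}_M\rangle$. Apply Hölder's inequality. $\square$

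**Lemma 11.** *Let $\mathbf v,\mathbf w$ be orthonormal and let $h\in[\rho^-,\rho^+]$. There is a symmetric matrix $\mathbf H=\mathbf H(\mathbf v,\mathbf w,h)$, with spectrum in $[\rho^-,\rho^+]$, that acts as $h\mathbf I$ on $\{\mathbf v,\mathbf w\}^\perp$ and satisfies*

$$\mathbf H^{-1}\mathbf v=c\,\mathbf v+\omega\mathbf w,\qquad \mathbf H^{-1}\mathbf w=\omega\mathbf v+c\,\mathbf w.$$

*For every vector $\mathbf a$,*

$$|\mathbf a^\top(\mathbf H-h\mathbf I)\mathbf a|\le(\rho^+-\rho^-)\big(\langle\mathbf v,\mathbf a\rangle^2+\langle\mathbf w,\mathbf a\rangle^2\big).$$

*Proof.* Assign the eigenvalue $\rho^-$ to $\mathbf v+\mathbf w$, the eigenvalue $\rho^+$ to $\mathbf v-\mathbf w$, and the eigenvalue $h$ to their orthogonal complement. The identities follow from $c+\omega=1/\rho^-$ and $c-\omega=1/\rho^+$. The matrix $\mathbf H-h\mathbf I$ vanishes on that complement and has norm at most $\rho^+-\rho^-$, which gives the inequality. $\square$
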